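# Truthful Crowdsensing under Several Mobility Scenarios: Tight Large-Market Ratios When Locations Are Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform recruits participants before it knows which traffic or failure scenario will occur. We ask how well a truthful auction can maximize the *worst-case percentage of obtained value*: the minimum, over scenarios, of the expected value obtained divided by that scenario's optimum. The benchmark is the best worst-case percentage on the same instance with known costs. Suppose the market is large and no participant executes any given task with probability above $p$. For $p\le 1/(e-1)\approx0.58$, we determine the optimal ratio of budget-feasible mechanisms that are truthful in expectation. It is $1-1/e$ with unlimited computation. In polynomial time it is $(1-1/e)(1-e^{-p})/p$, unless NP = RP. For larger $p$, the same upper bounds hold, and our mechanism has $2-\sqrt2$ in place of the factor $1-1/e$.

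**Index Terms**—Crowdsensing, Auction, Budget Feasibility, Uncertain Mobility, Robust Optimization.

## 1 INTRODUCTION

Mobile crowdsensing pays people to collect data as they travel. In the IncentMe framework of Restuccia, Ferraro, Silvestri, Das and Lo Re [1], a forecast gives the probability that each participant will be in each sector at each time. An auction then recruits a team within a budget. The authors evaluate their auctions, TVM and HVM, by the *percentage of obtained value* (POV), which is the team's value divided by the optimum. They measure resilience by plotting the POV against a *task failure probability* (TFP) that the auction does not know.

**Motivations.** We turn this measurement into a design objective. *How close can a truthful auction come to the recruitment whose lowest POV, over all scenarios, is highest?*

An example shows what is at stake. One sector has value 1 and contains $n$ participants. Another $n$ sectors have value $1/n$ and contain one participant each. Locations are certain, costs are 1, and the budget is $n$. TVM and HVM recruit at most one person in the valuable sector, since a second has marginal value zero. As the TFP tends to 1, their POV tends to at most $2/n$. Yet recruiting everyone in that sector has POV at least $1/2$ at every TFP. Disjoint copies give the same numbers in an arbitrarily large market.

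**Challenges.** Three obstacles arise.

- The minimum of several POVs is not subadditive, so general results on budget-feasible mechanisms do not apply.
- Each POV is normalized by an optimum that depends on the bids and is NP-hard to compute.
- One bid can change the whole recruitment, which makes truthful payments difficult to bound.

**Novel Contributions.** Let $p$ bound the probability that a given participant executes a given task, and put

$$g=\frac{1-e^{-p}}{p},\qquad \alpha=\begin{cases}1-1/e,&p\le 1/(e-1),\\ 2-\sqrt2,&p>1/(e-1).\end{cases}$$

All ratios below are large-market limits: in every scenario, each participant is worth a small fraction of the optimum, where "small" depends on the number of scenarios.

- We design the *Scenario-Robust Auction* (SRA). It is truthful in expectation, and it is individual-rational and budget-feasible in every run. Its ratio is $\alpha g$ in polynomial time and $\alpha$ with unlimited time.
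- We prove that no such mechanism running in polynomial time exceeds $(1-1/e)g$ for every number of scenarios, unless NP = RP. Together with the known bound of $1-1/e$ [3], this makes both ratios optimal for $p\le1/(e-1)$.
- With a single scenario, SRA has ratio $\alpha$ in polynomial time. Thus, for $p\le1/(e-1)$, the losses due to incentives and to computation multiply only when there are several scenarios.
- We extend the guarantee to all unknown TFPs at once, even if they differ between zones.

For $p>1/(e-1)$, a relative gap below 8% remains.

**Paper Organization.** Section 2 gives the model. Section 3 contains the upper bounds, the mechanism and its analysis. Section 4 compares guarantees, Section 5 reviews earlier work, and Section 6 concludes.

## 2 SYSTEM MODEL

The platform has budget $B$ and faces a set $\mathcal Q$ of $m$ participants. Participant $k$ has a private cost $c_k\in[0,B]$ for being recruited and bids $\nu_k\in[0,B]$. A task $\tau$ is a sector–timestep pair with value $V_\tau>0$.

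There are $d$ public *scenarios*. In scenario $\sigma$, participant $k$ executes task $\tau$ with probability $p^\sigma_{k\tau}\le p$, independently of other participants. Here $p\in(0,1]$ is rational. As in [1], a team $T$ has value

$$\mathcal V_\sigma(T)=\sum_\tau V_\tau\Big(1-\prod_{k\in T}(1-p^\sigma_{k\tau})\Big).$$

Any array of probabilities can occur: give each task its own timestep, and place the remaining location probability on a worthless sector.

### 2.1 Definitions

A team is *affordable* if its total cost is at most $B$. Let $\mathrm{OPT}_\sigma$ be the largest value of an affordable team. Let $\mu_\sigma=\max_k\mathcal V_\sigma(\{k\})$, which we assume is positive.

**Definition 1.** *(Worst-case POV). The worst-case POV of a random team $T$ is $\min_\sigma \mathbb E[\mathcal V_\sigma(T)]/\mathrm{OPT}_\sigma$. Its maximum over all distributions on affordable teams is denoted by $r^*$.*

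Choosing the optimum of a uniformly random scenario shows that $r^*\ge1/d$.

**Definition 2.** *(Admissibility). A randomized mechanism is admissible if it has the following properties.*

- *Truthfulness in expectation: bidding $c_k$ maximizes the expected utility of $k$, whatever the others bid.*
- *Individual rationality: winners always receive at least their bids, and losers receive zero.*
- *Budget feasibility: the payments always total at most $B$.*

**Definition 3.** *(Market size). Put $\lambda=\max_\sigma\mu_\sigma/\mathrm{OPT}_\sigma$. The market is large when $\lambda$ is small.*

## 3 MECHANISM DESIGN

We first state the problem and its limits. We then prove an inequality for the value function, build SRA on it, and establish its properties.

### 3.1 Robust POV Maximization

**Problem 1.** *Design an admissible mechanism whose team, under truthful bids, has worst-case POV at least $\rho\, r^*$. We call $\rho$ its ratio.*

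We use Feige's theorem [7], in the form recorded in [8]. For every $\varepsilon>0$, given an integer $r$ and a family of subsets of $U$, each of size $|U|/r$, it is NP-hard to distinguish the following cases.

- YES: some $r$ of the sets partition $U$.
- NO: any $\ell\le r$ sets cover at most a fraction $1-(1-1/r)^\ell+\varepsilon$ of $U$.

Bounded $r$ can be handled by enumeration, so we may assume that $r$ exceeds any given constant.

**Theorem 1.** *Fix $p$.*

*(i) No admissible mechanism has ratio $\rho>1-1/e$, even for $d=1$ and arbitrarily small $\lambda$.*

*(ii) For each $\rho>(1-1/e)g$ there is a constant $d$ with the following property. If, for some $\lambda_0>0$, a polynomial-time admissible mechanism has ratio $\rho$ on all instances with $d$ scenarios and $\lambda\le\lambda_0$, then NP = RP.*

*Proof.* Part (i) is due to Anari, Goel and Nikzad [3]. We repeat the argument because (ii) uses it.

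Fix a small rational $\varepsilon$ and a large constant $n$. Take $n$ *generalists*, each executing a private task of value $1/(np)$ with probability $p$. Draw their costs independently with

$$\Pr[c\le t]=\frac1{e(1-t)},\qquad 0\le t\le1-1/e.$$

The mean is $1-2/e$. Round this distribution upward to a finite rational one, raising the mean by at most $\varepsilon$. Choose a rational $B$ with $4\varepsilon\le B/n-(1-2/e)\le5\varepsilon$. The event $\mathcal E$ that the generalists together cost at most $(1-2\varepsilon)B$ has probability at least $1-\varepsilon$.

Fix the other bids. By Myerson's characterization [10], a generalist's winning probability is that of a random posted price, and her expected payment is at least what that price would pay. Every price $t$ has $(1-t)\Pr[c\le t]\le1/e$. Hence her winning probability minus her payment has expectation at most $1/e$. Summing gives

$$\mathbb E[\text{value of recruited generalists}]\le 1/e+B/n\le1-1/e+5\varepsilon.\tag{1}$$

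On $\mathcal E$ the optimum is 1, which proves (i).

For (ii), put $M=1/\varepsilon$ and $d=2\lceil\varepsilon^{-2}\rceil$. Take $d$ of Feige's instances, with universes $U_\sigma$ and parameters $r_\sigma$. Suppose instance $\sigma^*$ is YES and all others are NO.

Add to the generalists one *specialist* of cost $B/r_\sigma$ for each set of instance $\sigma$. Each element of $U_\sigma$ is a task of value $M/(p|U_\sigma|)$. In scenario $\sigma$, a specialist of instance $\sigma$ executes each task in her set with probability $p$, and all other specialists fail. Generalists behave identically in all scenarios.

A specialist alone is worth $M/r_\sigma$ in her scenario. Every optimum is at least $1/5$, using generalists alone. Thus $\lambda\le\lambda_0$ when $n$ and all $r_\sigma$ are large.

We have $M\le\mathrm{OPT}_{\sigma^*}\le M+1$. In a NO scenario, a team covers in expectation as much as a random subfamily that keeps each of its sets with probability $p$. Therefore

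$$\mathrm{OPT}_\sigma\le1+\frac Mp\Big(1-\big(1-\tfrac p{r_\sigma}\big)^{r_\sigma}+\varepsilon\Big)\le Mg',\qquad g'=g+\varepsilon+2\varepsilon/p.$$

On $\mathcal E$, we can afford all generalists together with $\lceil\varepsilon r_{\sigma^*}\rceil$ disjoint sets of the YES instance. This team has value at least 2 in scenario $\sigma^*$ and value 1 elsewhere. Since $g>1/2$, it shows that $r^*\ge1/(Mg')$.

Let $\beta_\sigma$ be the expected total cost of recruited specialists of instance $\sigma$, divided by $B$. The assumed ratio and (1) give

$$(1-\varepsilon)\rho/g'\le\mathbb E[\mathcal V_{\sigma^*}(T)]\le1-1/e+5\varepsilon+M\beta_{\sigma^*}.$$

For small $\varepsilon$ this forces $\beta_{\sigma^*}\ge2\varepsilon^2$. Estimate all $\beta_\sigma$ by repeated runs with fresh costs, and keep the indices whose estimate is at least $\varepsilon^2$. The estimates sum to at most 1. So at most $d/2$ indices remain, and they include $\sigma^*$ except with exponentially small probability.

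Now take a formula with exactly one satisfying assignment. Maintain at most $d/2$ assignments to its first variables, one of which is correct. Extend each in both ways by the next variable, and pad the list with unsatisfiable formulas to length $d$. Apply Feige's reduction and prune as above. Exactly one instance is YES at each step, so we find the assignment in randomized polynomial time. By Valiant and Vazirani [9], such an algorithm implies NP = RP. □

### 3.2 Structure of the Value Function

From now on, $1/\varepsilon\ge10$ is an integer. Let $h(n)=1-(1-p)^n$, and let $\bar h$ be its piecewise linear interpolation. A *block function* has the form

$$f(S)=\sum_R v_R\,h(|S\cap R|),\qquad v_R\ge0,$$

where $R$ ranges over nonempty subsets of $\mathcal Q$. Writing $y(R)=\sum_{k\in R}y_k$, we use two extensions to $[0,1]^m$:

$$F(x)=\sum_Rv_R\Big(1-\prod_{k\in R}(1-px_k)\Big),\qquad \Lambda(y)=\sum_Rv_R\,\bar h(y(R)).$$

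The function $F$ is multilinear and $\Lambda$ is concave. Both agree with $f$ on sets, and their slopes in coordinate $k$ lie in $[0,f(\{k\})]$.

**Lemma 1.** *Without using bids, we can sample in polynomial time block functions $f_\sigma$ with polynomially many terms such that, with probability at least $1-\varepsilon$,*

$$|f_\sigma(S)-\mathcal V_\sigma(S)|\le\mu_\sigma\quad\text{for all }S,\sigma.\tag{2}$$

*Proof.* Let $R_\tau$ contain each $k$ independently with probability $p^\sigma_{k\tau}/p$. Then $\mathcal V_\sigma$ is the block function with $v_R=\sum_\tau V_\tau\Pr[R_\tau=R]$. Its total weight $v$ is at most $m\mu_\sigma/p$.

We can sample $R$ with probability $v_R/v$ by choosing a task with the appropriate weight and conditioning $R_\tau$ to be nonempty. The estimate $v\,h(|S\cap R|)$ is unbiased and lies in $[0,m^2\mu_\sigma]$. Average $m^4\lceil m+\ln(2d/\varepsilon)\rceil$ samples, and apply Hoeffding's inequality and a union bound. □

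The next lemma collects known facts [11], [12].

**Lemma 2.** *(i) $F(y)\ge g\Lambda(y)$.*

*(ii) Given $x\in[0,1]^m$ and sizes $s_k\ge0$, we can efficiently sample a team $T$ with marginals $x$ such that $\mathbb E f(T)\ge F(x)$ for every block function. After deleting at most one member, $T$ has size at most $s\cdot x$.*

*Proof.* (i) A block contributes at least $v_R(1-e^{-py(R)})$ to $F$. At integers, $1-e^{-pn}=1-(1-gp)^n\ge g\,h(n)$, by concavity of $u\mapsto1-(1-u)^n$. Concavity of $1-e^{-pt}$ extends the bound between integers.

(ii) Round coordinates of size zero independently. While two coordinates $k,l$ are fractional, take a mean-zero step along $e_k/s_k-e_l/s_l$ that makes one of them integral. This preserves $s\cdot x$, and $F$ is convex along such directions. Round the last fractional coordinate independently. □

Define the *price curve* $\kappa$ and its integral $K$ on $[0,1]$ by

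$$\kappa(t)=\begin{cases}1-e^{t-1},&p\le1/(e-1),\\(1-t)/\sqrt2,&p>1/(e-1),\end{cases}\qquad K(t)=\int_0^t\kappa.$$

The curve is decreasing and satisfies $\kappa(t)\le1-t$. In the following key inequality, the first sum will bound the payments, and the second will be bounded by the cost of a benchmark $y$.

**Lemma 3.** *For every block function, $x\in[0,1)^m$ and $y\in[0,1]^m$,*

$$F(x)-\sum_kK(x_k)\,\partial_kF(x)+\sum_ky_k\,\kappa(x_k)\,\partial_kF(x)\ \ge\ \alpha\Lambda(y).\tag{3}$$

*Proof.* By linearity, consider one block $R$ of weight 1, and ignore participants outside it. The vector $y$ is an average of indicators of sets of size $\lfloor y(R)\rfloor$ or $\lceil y(R)\rceil$. Both sides of (3) respect this averaging. So assume that $y$ is the indicator of a set $O$.

*Case $p\le1/(e-1)$.* Here $K(t)\le\alpha t$ and $K(t)-\kappa(t)=t-\alpha$. The left side of (3) is therefore at least

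$$F(x)-\alpha\sum_{k\notin O}x_k\partial_kF(x)-\sum_{k\in O}(x_k-\alpha)\partial_kF(x).$$

This expression is multilinear, so it suffices to bound it at the indicator of a set $S$. Put $a=|S\setminus O|$, $b=|S\cap O|$, $c=|O\setminus S|$, $n=a+b$ and $q=1-p$. Its excess over $\alpha h(|O|)$ is

$$D=h(n)-\big(\alpha a+(1-\alpha)b\big)pq^{n-1}+\alpha c\,pq^n-\alpha h(b+c).$$

Concavity gives $h(b+c)\le h(n)+(c-a)pq^n$. The assumption on $p$ says that $\alpha p\le1-\alpha$. Hence

$$D\ge(1-\alpha)h(n)-\big(\alpha pa+(1-\alpha)b\big)pq^{n-1}\ge(1-\alpha)\big(h(n)-npq^{n-1}\big).$$

The last bracket is the probability of at least two successes in $n$ trials, so $D\ge0$.

*Case $p>1/(e-1)$.* The block is an average of functions $\mathbf 1[S\cap R'\ne\emptyset]$, where $R'$ keeps each member of $R$ with probability $p$. For fixed $O$ the claim is linear in the function, so consider one of these.

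Put $a_k=-\ln(1-x_k)$ and $Y=\prod_{k\in R'}(1-x_k)$. For $k\in R'$,

$$\kappa(x_k)\partial_kF=Y/\sqrt2,\qquad K(x_k)\partial_kF=Y\sinh(a_k)/\sqrt2.$$

As $\sinh$ is superadditive on $[0,\infty)$, the first two terms of (3) total at least $1-Y-(1-Y^2)/(2\sqrt2)\ge0$. This suffices if $O$ misses $R'$. Otherwise the left side is at least

$$1-Y-\frac{1-Y^2}{2\sqrt2}+\frac Y{\sqrt2}=2-\sqrt2+\frac{(Y+1-\sqrt2)^2}{2\sqrt2}\ge\alpha.\qquad\square$$

### 3.3 The Scenario-Robust Auction

SRA first chooses a target for each scenario. Since targets depend on bids, it rounds them on random grids, following the consensus technique of Goldberg and Hartline [14]. Let $\mathcal P=\{y\in[0,1]^m:\nu\cdot y\le B\}$.

**Algorithm 1** SRA target function

1. Sample the functions $f_\sigma$ of Lemma 1, with extensions $F_\sigma,\Lambda_\sigma$. Draw $\omega,\omega'$ independently and uniformly from $[1,1+\varepsilon)$.
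2. Compute $N_\sigma=\max_{y\in\mathcal P}\Lambda_\sigma(y)$. Round it down to $\hat N_\sigma\in\omega(1+\varepsilon)^{\mathbb Z}$.
3. Compute $L=\max_{y\in\mathcal P}\min_\sigma\Lambda_\sigma(y)/\hat N_\sigma$. Round it down to $\hat L\in\omega'(1+\varepsilon)^{\mathbb Z}$.
4. Set the targets $t_\sigma=\hat L\hat N_\sigma$.
5. Call $k$ *pivotal* if $(\hat N,\hat L)$ is not constant as $\nu_k$ ranges over $[0,B]$, with the other bids and the random choices fixed.

Next, SRA balances bids against penalties for missing the targets. Put $\eta=\varepsilon^{-1}\ln(d/\varepsilon^2)$ and define

$$G_\sigma=\frac{F_\sigma}{(1-7\varepsilon)t_\sigma},\qquad \delta=\max_{\sigma,k}\frac{f_\sigma(\{k\})}{(1-7\varepsilon)t_\sigma},\qquad w_\sigma(x)=\frac{\varepsilon B}{d}\,e^{\eta(\alpha-G_\sigma(x))}.$$

The *price grid* consists of the multiples of $\zeta=\varepsilon B/m$ in $[\zeta,B]$. Let $b_k$ be the smallest grid price that is at least $\nu_k$. Let $x(b)$ minimize, over $[0,1)^m$,

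$$H(x)+\sum_kb_k\varphi(x_k),\qquad H=\frac1\eta\sum_\sigma w_\sigma,\qquad \varphi(t)=\int_0^t\frac{1+\varepsilon s}{\kappa(s)}\,ds.\tag{4}$$

All participants, including pivotal ones, enter this program.

**Algorithm 2** SRA allocation and payment functions

1. If $\eta\delta>\varepsilon$, recruit nobody. Pivotal participants are never recruited.
2. For each nonpivotal $k$ and each grid price $z$, compute a nonnegative lower approximation to $x_k(z,b_{-k})$ with error at most $1/m$, without using $\nu_k$. Let $X_k(z)$ be the least of these approximations over grid prices at most $z$.
3. Let $\Theta_k$ be a random grid price with $\Pr[\Theta_k\ge z]=X_k(z)$, the remaining probability meaning no offer. If $X_k(b_k)>0$, set $\pi_k=\mathbb E[\Theta_k\mid\Theta_k\ge b_k]$.
4. Apply Lemma 2(ii) with marginals $X_k(b_k)$ and sizes $\pi_k$. Pay each winner $\pi_k$.

**Example.** Suppose $d=1$ and no two participants share a task. Ignoring the $\varepsilon$ terms, a positive $x_k$ equals $1+\ln(1-b_k/u_k)$, where $u_k$ is proportional to the value of $k$. This is the optimal additive rule of [3]. Program (4) extends it to overlapping participants and competing scenarios.

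### 3.4 Proof of Theoretical Properties

Write $u_k=-\partial_kH=\sum_\sigma w_\sigma\partial_kG_\sigma$ for the weighted marginal value of $k$.

**Lemma 4.** *Program (4) is strictly convex in the variables $a_k=-\ln(1-px_k)$ and has a unique minimizer $x$. It satisfies*

$$\kappa(x_k)u_k(x)\le(1+\varepsilon)b_k,\qquad\text{and}\qquad b_k\le\kappa(x_k)u_k(x)\ \text{ if }x_k>0.\tag{5}$$

*Proof.* A minimizer exists because $\varphi(t)\to\infty$ as $t\to1$. Each $F_\sigma=\sum_Rv_R(1-e^{-a(R)})$ is concave in $a$, so $H$ is convex. Moreover,

$$\frac{d\varphi}{da}=(1+\varepsilon x)\,\frac{1-px}{p\,\kappa(x)}.\tag{6}$$

The fraction is nondecreasing in $x$. This is clear for the linear price curve. For the exponential curve it is equivalent to $p(x+e^{1-x}-1)\le1$, which holds because the bracket is at most $e-1$. Thus (6) is strictly increasing. The first-order conditions give (5). □

**Lemma 5.** *If $\eta\delta\le\varepsilon$, then at $x=x(b)$:*

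*(i) $\sum_kK(x_k)u_k\le(1-4\varepsilon)B$;*

*(ii) $G_\sigma\ge\alpha-\varepsilon$ for all $\sigma$;*

*(iii) $u_k\le2\varepsilon B$ for all $k$.*

*Proof.* Let $y$ be $1-7\varepsilon$ times a maximizer in step 3 of Algorithm 1. Concavity gives $\Lambda_\sigma(y)\ge(1-7\varepsilon)t_\sigma$. Also $b\cdot y\le(1+\varepsilon)(1-7\varepsilon)B$. By (5),

$$\sum_ky_k\kappa(x_k)u_k\le(1+\varepsilon)^2(1-7\varepsilon)B\le(1-5\varepsilon)B.$$

Multiply (3) for $f_\sigma$ by $w_\sigma/((1-7\varepsilon)t_\sigma)$ and sum over $\sigma$. This yields

$$0\le\sum_kK(x_k)u_k\le\sum_\sigma w_\sigma(G_\sigma-\alpha)+(1-5\varepsilon)B.$$

Since $ze^{-\eta z}\le1$, each term of the last sum is at most $\varepsilon B/d$. This proves (i), and also

$$\sum_{\sigma:\,G_\sigma<\alpha}w_\sigma(\alpha-G_\sigma)\le B.\tag{7}$$

A scenario with $\alpha-G_\sigma>\varepsilon$ would contribute more than $\varepsilon^2Be^{\eta\varepsilon}/d=B$ to (7). This proves (ii).

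Scenarios with $\alpha-G_\sigma\le1/\eta$ have total weight at most $e\varepsilon B$. By (7), the others have total weight at most $\eta B$. Hence $u_k\le\delta\sum_\sigma w_\sigma\le2\eta\delta B\le2\varepsilon B$. □

The next lemma shows that raising a bid cannot much increase the bidder's marginal value, however the rest of the recruitment responds.

**Lemma 6.** *Let $\eta\delta\le\varepsilon$, $x=x(b)$ and $x'=x(z,b_{-k})$ with $z>b_k$, keeping the targets fixed. Then $x'_k\le x_k$ and $u_k(x')\le e^{2\varepsilon}u_k(x)$.*

*Proof.* Adding the two optimality inequalities gives $(z-b_k)(\varphi(x'_k)-\varphi(x_k))\le0$, so $x'_k\le x_k$. If equality holds, strict convexity gives $x'=x$.

Otherwise, use that $x_{-k}$ is optimal given $x_k$, and $x'_{-k}$ is optimal given $x'_k$. Adding these two comparisons cancels the bid terms and leaves

$$H(x')-H(x_k,x'_{-k})\le H(x'_k,x_{-k})-H(x).$$

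Equivalently,

$$\int_{x'_k}^{x_k}u_k(t,x'_{-k})\,dt\le\int_{x'_k}^{x_k}u_k(t,x_{-k})\,dt.$$

Along either segment, $\partial_kG_\sigma$ is constant and $w_\sigma$ changes by a factor of at most $e^{\eta\delta}\le e^\varepsilon$. Thus $e^{-\varepsilon}u_k(x')\le e^\varepsilon u_k(x)$. □

In particular, $X_k(z)$ lies between $x_k(z,b_{-k})-1/m$ and $x_k(z,b_{-k})$.

**Theorem 2.** *SRA is truthful in expectation and individual-rational.*

*Proof.* Fix the other bids and the random choices of Algorithm 1. Whether $k$ is pivotal does not depend on her bid. If she is not pivotal, then neither the targets, the test in step 1, nor the law of $\Theta_k$ depends on it. When the test is passed, her expected utility is $\mathbb E[(\Theta_k-c_k)\mathbf 1\{\Theta_k\ge\nu_k\}]$, which is maximized at $\nu_k=c_k$. Every winner receives $\pi_k\ge b_k\ge\nu_k$. □

**Theorem 3.** *SRA is budget-feasible for all bids and all random choices.*

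*Proof.* Assume $\eta\delta\le\varepsilon$, and let $x=x(b)$ and $u_k=u_k(x)$. For a grid price $z\ge b_k$ with $X_k(z)>0$, inequality (5) and Lemma 6 give

$$z\le e^{2\varepsilon}u_k\,\kappa(X_k(z)).$$

Represent $\Theta_k$ as $\max\{z:X_k(z)\ge\xi\}$, with $\xi$ uniform on $(0,1]$. Then $\Theta_k\ge b_k$ exactly when $\xi\le X_k(b_k)$, and in that case $\Theta_k\le e^{2\varepsilon}u_k\kappa(\xi)$. Consequently

$$\pi_kX_k(b_k)\le e^{2\varepsilon}u_kK(x_k),\qquad \pi_k\le e^{2\varepsilon}u_k.$$

By Lemmas 2(ii) and 5, the payments total at most

$$\sum_k\pi_kX_k(b_k)+\max_k\pi_k\le e^{2\varepsilon}(1-2\varepsilon)B\le B.\qquad\square$$

**Theorem 4.** *There is an absolute constant $C$ such that, on instances with*

$$\lambda\le\frac{\varepsilon^2}{C\,d\ln(d/\varepsilon)},\tag{8}$$

*SRA has ratio $\alpha g-O(\varepsilon)$. The ratio is $\alpha-O(\varepsilon)$ if $d=1$. It is also $\alpha-O(\varepsilon)$ for every $d$ if Algorithm 1 takes $N_\sigma$ to be the exact optimum of $\mathcal V_\sigma$ for the submitted bids. This variant is admissible too.*

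*Proof.* The preceding proofs do not depend on how $N_\sigma$ is defined, so the variant is admissible.

Assume truthful bids and condition on (2). Then $f_\sigma(\{k\})\le2\mu_\sigma$. Lemma 2, with costs as sizes, gives

$$(1-\lambda)\mathrm{OPT}_\sigma\le N_\sigma\le(1+2\lambda)\mathrm{OPT}_\sigma/g.\tag{9}$$

Let $y^*$ be the marginals of a distribution attaining $r^*$. Then $y^*\in\mathcal P$, and concavity gives $\Lambda_\sigma(y^*)\ge(r^*-\lambda)\mathrm{OPT}_\sigma$. Since $\lambda\le\varepsilon r^*$, we get $L\ge(1-\varepsilon)g\,r^*/(1+2\lambda)$, and therefore

$$t_\sigma\ge\frac{LN_\sigma}{(1+\varepsilon)^2}\ge(1-O(\varepsilon))\,g\,r^*\,\mathrm{OPT}_\sigma.\tag{10}$$

In particular, $L=\Omega(1/d)$ and $\delta=O(d\lambda)$. So (8) ensures $\eta\delta\le\varepsilon$ when $C$ is large.

We next bound the probability that someone is pivotal. Setting $y_k=0$ keeps a feasible vector feasible under any change of $\nu_k$, and lowers $\Lambda_\sigma$ by at most $2\mu_\sigma$. Thus all single-bid changes keep $N_\sigma$ in one interval of relative width $O(\lambda)$. With $\hat N$ fixed, they keep $L$ in one interval of relative width $O(d\lambda)$. A random grid meets an interval of relative width $s$ with probability $O(s/\varepsilon)$. Hence nobody is pivotal, except with probability $O(d\lambda/\varepsilon)=O(\varepsilon)$.

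When nobody is pivotal, the marginals $X=(X_k(b_k))_k$ satisfy $G_\sigma(X)\ge\alpha-\varepsilon-\delta\ge\alpha-2\varepsilon$, by Lemma 5(ii). Lemma 2(ii) and (2) then give

$$\mathbb E[\mathcal V_\sigma(T)]\ge(\alpha-2\varepsilon)(1-7\varepsilon)t_\sigma-\mu_\sigma\ge(\alpha g-O(\varepsilon))\,r^*\,\mathrm{OPT}_\sigma.$$

The excluded events have total probability $O(\varepsilon)$, which proves the first claim.

For $d=1$, we have $t_1\ge N_1/(1+\varepsilon)$, so (10) holds without $g$. In the variant, $g$ disappears from (9) and hence from (10). The bound on pivotal participants still holds, because one bid changes an exact optimum by at most $\mu_\sigma$. □

**Theorem 5.** *SRA, as given in Algorithms 1 and 2, runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We allow coins of rational bias and draw $\omega,\omega'$ with polynomially many bits. The quantities $N_\sigma$ and $L$ are values of explicit linear programs. Each $\hat N_\sigma$ is monotone in $\nu_k$, and so is $\hat L$ when $\hat N$ is fixed. Pivotality is therefore decided by comparing $\nu_k=0$ with $\nu_k=B$.

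Algorithm 2 solves at most $m^2/\varepsilon$ programs. Each corresponds to a possible bid of a nonpivotal participant, so Lemma 5 applies to it. By (5), every positive coordinate of its minimizer has $1-x_k\ge\kappa(x_k)\ge\zeta/u_k\ge1/(2m)$. On the box $x_k\le1-1/(2m)$, formula (6) shows that the objective is strongly convex in $a$, with modulus at least $\zeta\varepsilon/(2m)$. The ellipsoid method therefore locates the minimizer to the required accuracy in polynomial time. The payments are finite sums of rationals. □

Numerical error does not affect truthfulness, since $X_k$ is monotone by construction.

### 3.5 Unknown Task Failure Probabilities

Fix one forecast, and partition the tasks into $Z$ zones. In zone $j$, all probabilities are multiplied by an unknown $s_j\in[0,1]$, so its TFP is $1-s_j$. Every nonzero vector $s$ is a scenario. The case $Z=1$ corresponds to the resilience experiment of [1].

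**Corollary 1.** *There is $d=O(Z\varepsilon^{-1}\log(m/\varepsilon))$ such that, if each zone taken alone with TFP zero satisfies (8), then SRA achieves ratio $\alpha g-O(\varepsilon)$ over this continuum of scenarios in polynomial time.*

*Proof.* Let $W_{j,s}(T)$ be the value in zone $j$ when $s_j=s$. It is nondecreasing and concave in $s$, and zero at $s=0$. Run SRA on the scenarios in which only one zone has $s_j>0$, with $s_j$ ranging over the powers $(1+\varepsilon)^{-i}$, $i\ge0$, down to the first value $s_0\le\varepsilon/m$. Singleton values are linear in $s$, so by concavity all these scenarios satisfy (8). Restricting the scenarios can only raise $r^*$.

Between consecutive grid points, every team's value changes by a factor of at most $1+\varepsilon$. For $s\le s_0$, the quantity $W_{j,s}(T)/s$ lies between $1-\varepsilon$ and 1 times $\sum_{k\in T}W_{j,1}(\{k\})$. Thus the guarantee extends to each zone and each $s$, with a factor $1-O(\varepsilon)$. Finally, values add over zones, and the optimum of a sum is at most the sum of the optima. □

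## 4 PERFORMANCE COMPARISON

Our comparison is analytical; we ran no experiments. Table 1 evaluates the bounds.

TABLE 1: Large-market ratios in polynomial time, for an arbitrary fixed number of scenarios.

| $p$ | SRA | Upper bound unless NP = RP |
|---|---|---|
| $\to0$ | 0.632 | 0.632 |
| 1/4 | 0.559 | 0.559 |
| 1/2 | 0.497 | 0.497 |
| 1 | 0.370 | 0.400 |

Earlier mechanisms handle a single scenario. There, [1] states a ratio of $0.2107-\lambda$. The best published large-market ratios that we know for this objective are $0.387$ in polynomial time [4] and $1/2$ in exponential time [3]. With one scenario, SRA gives $2-\sqrt2\approx0.586$ for every $p$ and $0.632$ for $p\le1/(e-1)$, in polynomial time. The mechanisms of [3], [4] are deterministic and cover all monotone submodular functions, whereas SRA is randomized and uses the coverage structure.

Running an earlier mechanism on a random scenario guarantees only $1/d$ times its ratio. In SRA, $d$ affects the required market size but not the guaranteed ratio $\alpha g$.

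## 5 RELATED WORK

Singer [2] introduced budget-feasible mechanisms. Without a large-market assumption, Balkanski *et al.* [6] obtained ratio $1/4.75$ for monotone submodular values, and Han and Lu [5] recently obtained $1/3.796$. The closest work to ours is that of Anari, Goel and Nikzad [3], who settled additive values in large markets. Our exponential price curve and the hard cost distribution are theirs. Liu *et al.* [22] study budget-feasible selection from groups, with proportionality as the objective.

Maximizing the minimum of submodular functions with known costs was studied by Krause *et al.* [17], Udwani [18], and Kawase and Sumita [19]. Normalizing each scenario by its own optimum appears in robust influence maximization [20] and in reward placement under uncertain mobility [21]. These works do not consider strategic sellers.

The factor $(1-e^{-p})/p$ is the known approximation threshold for a single block function with known costs [12], [13]. Theorem 1 shows that, through the normalization alone, it multiplies the loss due to incentives. Its last step is the classical pruning of a self-reduction tree.

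The change of variables in Lemma 4 follows the convex rounding of Dughmi, Roughgarden and Yan [15]. Counting a block's members in $S\setminus O$, $S\cap O$ and $O\setminus S$ follows the local-search analysis of Filmus and Ward [16].

## 6 CONCLUSIONS

We have studied the worst-case POV as the objective of a crowdsensing auction. In large markets with $p\le1/(e-1)$, the best ratio of an admissible mechanism is $1-1/e$. In polynomial time it is $(1-1/e)(1-e^{-p})/p$, unless NP = RP. It remains open whether these formulas hold for larger $p$, and whether universally truthful mechanisms attain them.
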